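# Noisy-Or and the Counting Hierarchy: The Complexity of Relational Bayesian Networks at Every Nesting Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Mauá and Cozman determined the complexity of inference in relational Bayesian networks of bounded arity and nesting level $k$ when maximization is the only combination function. For every $k$, that problem reduces to #P. We extend their classification to noisy-or and arithmetic mean. Our main result is that, with noisy-or alone, comparing a probability with a rational number is hard for level $k+1$ of Wagner's counting hierarchy. This is tight under randomized Turing reductions, even if maximum, minimum, mean and threshold functions are also allowed. We also classify the computation of polynomially many digits of a probability, for every subset of maximum, minimum, mean and noisy-or. If the subset contains one of the first two functions and one of the last two, this problem is Turing equivalent to level $\lfloor k/2\rfloor+1$ of the hierarchy. Otherwise it is Turing equivalent to #P.

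**Keywords:** Relational Bayesian networks; noisy-or; counting hierarchy; probabilistic inference.

## 1. Introduction

A Bayesian network describes a distribution over a fixed set of random variables. The relational Bayesian networks (RBNs) of Jaeger (1997, 2001) describe one such distribution for every finite domain. They do so through probability formulas, in which combination functions aggregate the influence of many individuals. The usual combination functions are noisy-or, mean, maximum and minimum.

Mauá and Cozman (2016) asked how these functions affect the cost of inference. Their central result concerns maximization and relations of bounded arity: inference is $\#\Sigma_k^{\mathrm P}$-equivalent at nesting level $k$, and complete for polynomial space when nesting is unbounded. Each bounded level can thus be solved with one call to #P (Toda and Watanabe, 1992). They left open the case of functions that can count, such as the mean. The journal version (Mauá and Cozman, 2017) reaches all levels of Wagner's counting hierarchy by combining the mean with a threshold function, and Cozman and Mauá (2018) give related results for networks specified by logical formulas. As far as we know, the complexity of noisy-or at a given nesting level has not been determined.

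In this paper we determine it. With noisy-or, a probability may have exponentially many digits, so we distinguish *numerical* inference, which asks for polynomially many digits, from *exact* inference, which asks for a comparison with a given rational. We first show that numerical inference with noisy-or and mean has the same complexity as with maximization (Theorem 2). When the two kinds of function are mixed, it gains one level of the counting hierarchy for every two nestings (Theorem 3). Our main result, Theorem 4, shows that exact inference gains one level for *every* nesting, with noisy-or alone, and that the other functions add no further power. In particular, unless the hierarchy collapses, noisy-or at nesting level one is harder than maximization at any fixed level.

The proofs build on several earlier ideas. Agrawal et al. (2000) simulated threshold circuits by arithmetic circuits with unbounded sums and products, followed by a single comparison. Our hardness proof has the same aim, but it must use one product layer per counting level, and every factor must be a probability formula. The matching upper bound uses Chinese remaindering as in Hesse et al. (2002) and Allender et al. (2009), with a variant of a randomized sign test of Meiburg (2026). The numerical upper bounds use a limited-independence argument of Even et al. (1998).

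Sections 2 and 3 fix the definitions and the facts from complexity theory that we need. The results are proved in Section 4, and Section 5 lists what remains open.

## 2. Relational Bayesian Networks

A *probability formula* is a rational constant in $[0,1]$, an atom $r(X_1,\dots,X_{|r|})$, a convex combination $F_1F_2+(1-F_1)F_3$ of probability formulas, or a *combination expression*
$$\mathsf{comb}\{F_1,\dots,F_a\mid Y_1,\dots,Y_m;\alpha\}.$$
Here $\alpha$ is a Boolean combination of equalities between logical variables, and the expression binds $Y_1,\dots,Y_m$. We omit $\alpha$ when it is always true, and the list of variables when it is empty. Formulas are given as parse trees, with numbers in binary.

Fix a finite domain $\mathcal D$, an interpretation $\mu$ of the relations, and values for the free variables. An atom then has value 0 or 1. A combination expression applies $\mathsf{comb}$ to the multiset that contains the values of $F_1,\dots,F_a$ for each tuple in $\mathcal D^m$ satisfying $\alpha$. We call the members of this multiset the *arguments* of the expression. We consider the functions $\mathsf{max}$, $\mathsf{min}$,
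$$\mathsf{mean}\{q_1,\dots,q_N\}=\frac1N\sum_i q_i,\qquad \text{noisy-or}\{q_1,\dots,q_N\}=1-\prod_i(1-q_i),$$
and the threshold function $\mathsf{thr}$, which is 1 if the mean exceeds $1/2$ and 0 otherwise. On the empty multiset, $\mathsf{min}$ is 1 and the others are 0. The *nesting level* of a formula is the largest number of combination expressions on a branch of its parse tree. We say that a formula has *depth* $j$ if its nesting level is at most $j$.

An RBN is an acyclic directed graph of relation symbols. Each symbol $r$ carries a probability formula $F_r$ that mentions only parents of $r$ and whose free variables are among $X_1,\dots,X_{|r|}$. Given $\mathcal D$, the network defines the distribution
$$\mathbb P(\mu)=\prod_r\ \prod_{a\in r^\mu}F_r(a)\prod_{a\notin r^\mu}\bigl(1-F_r(a)\bigr).$$

In both of our problems, the input contains an RBN, a domain given as a list, and a set $Q$ of assignments to ground atoms.

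- *Numerical inference:* given also $b$ in unary, return a rational within $2^{-b}$ of $\mathbb P(Q)$.
- *Exact inference:* given also a set $E$ of assignments and a rational $\gamma\in[0,1]$, decide whether $\mathbb P(Q,E)>\gamma\,\mathbb P(E)$.

With $\mathsf{max}$ alone, $\mathbb P(Q)$ has a known denominator of polynomial length, so numerical inference amounts to the problem studied by Mauá and Cozman (2016). With noisy-or, one cannot in general print the probability in polynomial time. For example, on two elements, $\text{noisy-or}\{1/2\mid Y_1,\dots,Y_m\}$ equals $1-2^{-2^m}$.

## 3. Computational Complexity Theory

We write $\#\Sigma_k^{\mathrm P}$ for #P with a $\Sigma_k^{\mathrm P}$ oracle. The *counting hierarchy* (Wagner, 1986) consists of $\mathrm{C}_0\mathrm P=\mathrm P$ and $\mathrm C_{j+1}\mathrm P=\mathrm{PP}^{\mathrm C_j\mathrm P}$. Mauá and Cozman (2016) use this name for the classes $\#\Sigma_k^{\mathrm P}$, all of which are Turing equivalent to $\mathrm C_1\mathrm P$.

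For every oracle $A$ we have $\mathrm{FP}^{\#\mathrm P^A}=\mathrm{FP}^{\mathrm{PP}^A}$, by binary search. We also use the relativized forms of three classical results: $\mathrm{BPP}^A\subseteq\mathrm{PH}^A$ (Lautemann, 1983), $\mathrm{PP}^{\mathrm{BPP}^A}=\mathrm{PP}^A$ (Köbler et al., 1992), and $\mathrm{PP}^{\mathrm{PH}^A}\subseteq\mathrm P^{\mathrm{PP}^A}$ (Toda, 1991). Put $\mathcal H_j=\mathrm{PH}^{\mathrm C_j\mathrm P}$. This class is closed under finite joins and satisfies $\mathrm{NP}^{\mathcal H_j}=\mathcal H_j$. Moreover,
$$\mathrm{PP}^{\mathcal H_j}\subseteq \mathrm P^{\mathrm C_{j+1}\mathrm P}\subseteq\mathrm{BPP}^{\mathrm C_{j+1}\mathrm P}\subseteq\mathcal H_{j+1}.\tag{1}$$

We write $[\beta]$ for the truth value, 0 or 1, of a condition $\beta$. The following problem, $\mathrm C_j\mathrm{SAT}$, is complete for $\mathrm C_j\mathrm P$ under many-one reductions (Wagner, 1986; Torán, 1991).

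**Input:** A propositional formula $\varphi_0(y_1,\dots,y_j)$, where $y_i$ is a block of $m_i\ge1$ variables, and integers $t_i$ with $1\le t_i\le 2^{m_i}$.

**Output:** The bit $\varphi_j$, where $f_i=\sum_{y_i}\varphi_{i-1}$ and $\varphi_i=[f_i\ge t_i]$ are functions of $y_{i+1},\dots,y_j$.

## 4. Inferential Complexity of Relational Bayesian Networks

We work under the two assumptions of Mauá and Cozman (2016).

**Assumption 1** *All arities are at most a fixed positive constant.*

**Assumption 2** *All probability formulas have nesting level at most a fixed $k\ge1$.*

Under Assumption 1 there are polynomially many ground atoms. A subformula, an interpretation and values for the free variables therefore have a joint description of polynomial length. An algorithm that evaluates formulas receives this description along with the inference instance.

All our reductions produce networks of one shape. The domain has two elements. There are a unary relation $o$ and some relations of arity zero, all with probability formula $1/2$. Their only child is a relation $w$ of arity zero, with
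$$F_w=\text{noisy-or}\{o(Y)\mid Y\}\cdot\text{noisy-or}\{1-o(Y)\mid Y\}\cdot G.$$
The first two factors multiply to 1 when exactly one element satisfies $o$, and to 0 otherwise. They can also be written with $\mathsf{max}$. When their product is 1, the atom $o(Y)$ takes each of the values 0 and 1 once as $Y$ runs through the domain.

We can thus write $G$ with Boolean variables: a bound variable $y$ stands for an atom $o(Y)$, and a free variable stands for a relation of arity zero. We call a formula written in this way a *term*. Averaging uniformly over the free variables gives
$$\mathbb P(w=1)=\tfrac12\,\mathbb E[G].\tag{2}$$

Convex combinations give $1-T$, $TT'$ and $(T+T')/2$ at no cost in depth. Hence propositional formulas are terms of depth 0, and terms can be defined by cases. With noisy-or we also obtain the product over all values of a block $y$, at the cost of one nesting:
$$\prod_yT=1-\text{noisy-or}\{1-T\mid y\}.$$

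### 4.1 RBNs with noisy-or and mean: numerical inference

Consider a family of numbers $p(z)\in[0,1]$, and polynomial-time algorithms with oracle $A$ that receive $z$ and a precision $b$ in unary. The family is *$A$-computable* if a deterministic algorithm returns a number in $[0,1]$ within $2^{-b}$ of $p(z)$. It is *$A$-samplable* if an algorithm with fair coins returns 1 with probability within $2^{-b}$ of $p(z)$.

Computable families are samplable. Conversely, the acceptance probability of a sampler is a $\#\mathrm P^A$ function divided by a power of two, so $A$-samplable families are $\mathrm{PP}^A$-computable. Both properties are preserved by polynomial-size trees of convex combinations, since errors at most add up. To sample $F_1F_2+(1-F_1)F_3$, we sample $F_1$ and then, according to the outcome, $F_2$ or $F_3$.

**Lemma 1** *A mean or noisy-or expression with $A$-samplable arguments is samplable with an oracle in $\mathrm{NP}^A$.*

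**Proof** For the mean, test with an NP query whether the multiset is empty. If it is not, draw a uniformly random argument and run its sampler. With an NP oracle, a witness of a polynomial-time relation can be drawn with exponentially small error in total variation (Bellare et al., 2000), and this suffices.

For noisy-or we adapt the argument of Even et al. (1998). Index the arguments by strings $i$ of polynomial length $\ell$, giving value 0 to unused strings. Run their samplers with error $2^{-b-\ell-1}$, and let $p_i$ be the acceptance probabilities. Then $1-\prod_i(1-p_i)$ is within $2^{-b-1}$ of the desired value.

Pad the samplers so that each uses $\ell'\ge\ell$ coins. Put $s=b+3$ and $t=6s$. Draw a uniformly random polynomial $\pi$ of degree less than $t$ over the field with $2^{\ell'}$ elements, and give sampler $i$ the coins $\pi(i)$. Return 1 if some sampler returns 1. This takes one $\mathrm{NP}^A$ query.

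The outcomes of the samplers are $t$-wise independent. Let $I$ be a set of indices with $\sum_{i\in I}p_i\le s$. The probability that all samplers in $I$ return 0, and the product $\prod_{i\in I}(1-p_i)$, have the same inclusion–exclusion terms up to order $t$. By the Bonferroni inequalities, both lie between the partial sums of orders $t-1$ and $t$. They therefore differ by at most $s^t/t!\le2^{-t}$.

If $\sum_ip_i\le s$, take $I$ to contain all indices. Otherwise choose $I$ with $s-1<\sum_{i\in I}p_i\le s$. In that case, the probability that our algorithm returns 0 and the full product $\prod_i(1-p_i)$ both lie in $[0,\exp(1-s)+2^{-t}]$. In either case the additional error is at most $2^{-b-1}$. ■

**Theorem 2** *Under Assumptions 1 and 2, with noisy-or and mean, numerical inference takes one call to a $\#\Sigma_k^{\mathrm P}$ function followed by scaling. Conversely, every $\#\Sigma_k^{\mathrm P}$ function takes one numerical inference with noisy-or alone, followed by scaling and rounding. With mean alone, one call to $\#\Sigma_1^{\mathrm P}$ suffices even without Assumption 2.*

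**Proof** Membership: By Lemma 1 and induction, formulas of depth $k$ are samplable with a $\Sigma_k^{\mathrm P}$ oracle. Sample the polynomially many ground atoms in topological order, and return 1 if $Q$ holds. The errors add up, so $\mathbb P(Q)$ is samplable with the same oracle. It remains to count the accepting coin sequences.

With mean alone, the recursive sampler for a ground atom visits each node of its parse tree at most once and uses only an NP oracle. It thus runs in polynomial time at any nesting level.

Hardness: Counting the assignments to $x$ that satisfy $\forall y_1\exists y_2\cdots\psi(x,y_1,\dots,y_k)$, with $\psi$ propositional, is parsimoniously complete for $\#\Sigma_k^{\mathrm P}$ (Durand et al., 2005). Translate $\forall y\,T$ into $\prod_yT$ and $\exists y\,T$ into $1-\prod_y(1-T)$. This gives a term of depth $k$. By (2), the count is $2^{|x|+1}\mathbb P(w=1)$, and precision $b=|x|+3$ determines it. ■

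### 4.2 RBNs with mixed combination functions: numerical inference

At any fixed nesting level, numerical inference reduces to #P if we use only maximum and minimum, or only noisy-or and mean. Mixing the two kinds is more costly.

**Theorem 3** *Let the allowed functions form a subset of $\{\mathsf{max},\mathsf{min},\mathsf{mean},\text{noisy-or}\}$ that meets both $\{\mathsf{max},\mathsf{min}\}$ and $\{\mathsf{mean},\text{noisy-or}\}$. Under Assumptions 1 and 2, numerical inference is polynomial-time Turing equivalent to $\mathrm C_{\lfloor k/2\rfloor+1}\mathrm{SAT}$.*

**Proof** Membership: The maximum or minimum of $A$-computable arguments is computable with an oracle in $\mathrm{NP}^A$, by binary search over their approximations. We show by induction that, with an oracle in $\mathcal H_j$, formulas of depth $2j$ are computable and formulas of depth $2j+1$ are samplable.

Formulas of depth 0 are computable without an oracle. If depth $2j$ is $\mathcal H_j$-computable, then the observation above and Lemma 1 make depth $2j+1$ $\mathcal H_j$-samplable.

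Now consider an expression of depth $2j+2$. If it is a mean or a noisy-or, it is $\mathcal H_j$-samplable by Lemma 1, and hence $\mathcal H_{j+1}$-computable by (1). If it is a maximum or a minimum, its arguments are $\mathcal H_{j+1}$-computable by (1), and so is the expression. This completes the induction.

For $j=\lfloor k/2\rfloor$, sampling in topological order shows that $\mathbb P(Q)$ is $\mathcal H_j$-samplable. By (1), it is computable with a $\mathrm C_{j+1}\mathrm P$ oracle.

Hardness: Maximum and minimum define each other by complementation, so we may use $\mathsf{max}$. Take an instance of $\mathrm C_{j+1}\mathrm{SAT}$, with $j=\lfloor k/2\rfloor$. For $i\le j$ we construct a term $G_i=a_i+\lambda_i\varphi_i$ of depth $2i$, where $a_i\ge0$ and $\lambda_i>0$ are known rationals of polynomial length with $a_i+\lambda_i\le1$. Start with $G_0=\varphi_0$.

Given $G_{i-1}$, put $N=2^{m_i}$. We first obtain a term $W$ and rationals $a\ge0$, $\lambda>0$ such that
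$$|W-a-\lambda f_i|\le\lambda/4,\qquad a+\lambda N\le1.$$
If the mean is available, take $W=\mathsf{mean}\{G_{i-1}\mid y_i\}$, $a=a_{i-1}$ and $\lambda=\lambda_{i-1}/N$. Otherwise put $\delta=\lambda_{i-1}/(4N^2)$, and take $W=\text{noisy-or}\{\delta G_{i-1}\mid y_i\}$, $a=\delta Na_{i-1}$ and $\lambda=\delta\lambda_{i-1}$. This noisy-or differs from the sum of its arguments by at most $(\delta N)^2/2=\lambda/8$.

Let $\tau_0=a+\lambda(t_i-3/4)$ and $\tau_1=a+\lambda(t_i-1/4)$, both in $[0,1]$. Then $W\le\tau_0$ when $\varphi_i=0$, and $W\ge\tau_1$ when $\varphi_i=1$. Hence
$$G_i=\tfrac12\,\mathsf{max}\{W,\tau_0\}+\tfrac12\bigl(1-\mathsf{max}\{W,\tau_1\}\bigr)=\tfrac12-\tfrac\lambda4+\tfrac\lambda4\,\varphi_i.$$
With $G=G_j$, Equation (2) gives $2\mathbb P(w=1)=a_j+\lambda_j2^{-m_{j+1}}f_{j+1}$. Polynomially many digits of this number determine $f_{j+1}$. ■

### 4.3 RBNs with noisy-or: exact inference

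We now come to the main result.

**Theorem 4** *Let the allowed functions be noisy-or together with any subset of $\{\mathsf{max},\mathsf{min},\mathsf{mean},\mathsf{thr}\}$. Under Assumptions 1 and 2, exact inference is $\mathrm C_{k+1}\mathrm P$-hard under many-one reductions and belongs to $\mathrm{BPP}^{\mathrm C_{k+1}\mathrm P}$. Hardness holds with noisy-or alone, two domain elements, arities at most one, trivial equality constraints, a single query atom, no evidence, and $\gamma=1/4$.*

The proof rests on four lemmas. The first two, used for membership, handle long numbers through their residues. A rational whose denominator is not divisible by a prime $p$ has a well-defined residue modulo $p$. The next lemma is the usual discrete-logarithm method for iterated products (see Hesse et al., 2002).

**Lemma 5** *Suppose that residues modulo a given prime $p$, indexed by strings of polynomial length, are computable in $\mathrm{FP}^A$. Then their sum and product modulo $p$ are computable in $\mathrm{FP}^{\mathrm{PP}^A}$.*

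**Proof** The integer sum of the residues is a $\#\mathrm P^A$ function. For the product, first check with an $\mathrm{NP}^A$ query whether some residue is zero. If none is, use NP queries to factor $p-1$ and to find a generator $\omega$ modulo $p$. Count the triples $(v,a,i)$ such that $0\le i<a<p-1$ and $\omega^a$ is the residue with index $v$. This count is the sum of the discrete logarithms, and raising $\omega$ to it gives the product. ■

Meiburg (2026, Lemma 6) gives a randomized sign test that requires representatives modulo all short integers. Our denominators are invertible only modulo large primes, so we prove a version for that setting.

**Lemma 6** *Let $A$ be an oracle with $\mathrm{PP}\subseteq\mathrm P^A$. Suppose that an input specifies integers $K\ge2$ and $d\ge1$ in binary, and determines rationals $X_v$ indexed by strings $v$ of polynomial length. Suppose that each $X_v$ is an integer multiple of $1/\Delta$, where $\Delta=(K!)^d$, and that $|\sum_vX_v|\le1$. If the residue of $X_v$ modulo any given prime $p>K$ is computable in $\mathrm{FP}^A$, then the sign of $\sum_vX_v$ can be determined in $\mathrm{BPP}^{\mathrm{PP}^A}$.*

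**Proof** Put $I=\Delta\sum_vX_v$, so that $|I|\le\Delta\le2^{dK^2}$. Let $h=4dK^2+8$ and $J=h^2$, and let $\Pi$ be the product of the primes in $(K,h]$. By Chebyshev's bounds, the primes up to $h$ have product at least $2^{h/2}$. Hence $16\Delta\le\Pi\le2^J$. Define
$$\xi_i=2^iI/\Pi\qquad(0\le i\le J).$$
Then $|\xi_0|\le1/16$, every $|\xi_i|$ is at most $2^J$, and $|\xi_J|\ge1$ unless $I=0$.

Round each $\xi_i$ to a nearest integer. Call a prime *good* if it divides none of the nonzero integers so obtained. At most $J(J+1)$ primes are not good. Since $J\ge576$, Chebyshev's bounds give at least $J^3$ primes in $(h,J^4]$. Random sampling from this interval thus finds a good prime $q$ with probability at least $9/10$, in polynomial time. The rest of the algorithm is deterministic.

For every integer $z$, the Chinese remainder theorem gives
$$\frac z{q\Pi}\equiv\sum_{p\mid q\Pi}\frac{\bigl(z\,(q\Pi/p)^{-1}\bigr)\bmod p}{p}\pmod 1,$$
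where $p$ ranges over primes. Apply this to $z=2^i\Delta X_v$ and sum over $v$. This expresses $\xi_i/q$, modulo 1, as a sum of exponentially many fractions. Each fraction is computable in $\mathrm{FP}^A$, because the residues of $\Delta$ and $q\Pi/p$ are computable in $\mathrm{FP}^{\mathrm{PP}}$ by Lemma 5.

Truncate the fractions to polynomially many bits, with total error at most $1/(32q)$, and add them with one $\#\mathrm P^A$ call. Multiplying by $q$ and reducing modulo $q$, we obtain, for any requested $i$, a rational $r_i\in(-q/2,q/2]$ such that
$$|r_i-(\xi_i-a_iq)|\le1/32\quad\text{for some integer }a_i.$$
These numbers have two properties.

- (a) If $|\xi_i|\le1$, then $a_i=0$, because $|a_iq|\le q/2+33/32<q$.
- (b) If $|r_i|\le1/8$, then $a_iq$ is the integer nearest to $\xi_i$. As $q$ is good, $a_i=0$, and so $|\xi_i|\le5/32$.

By (a), $|r_0|\le1/8$. If also $|r_J|\le1/8$, then $I=0$ by (b). Otherwise, bisection finds an $i$ with $|r_i|\le1/8<|r_{i+1}|$ in $O(\log J)$ steps. No monotonicity is needed, as we simply keep one endpoint of each kind. By (b), $|\xi_{i+1}|\le5/16$. By (a), $r_{i+1}$ is then within $1/32$ of $\xi_{i+1}$, so it has the sign of $I$. ■

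The other two lemmas are used for hardness, and their terms involve only noisy-or. We read blocks of Boolean variables as binary integers. Comparisons between sums of a fixed number of such integers have propositional formulas of polynomial size. For a block $i$ of $\ell$ bits, $i/2^\ell$ is a term of depth 0, obtained by repeated averaging.

We need three kinds of expression.

- A *monomial of depth $j\ge1$* is a finite product of terms $\prod_yT$, where each $T$ has depth $j-1$ and the block $y$ may be empty.
- A *scale* is a monomial of depth 1 with no free variables and with positive value.
- A *signed term of depth $j$* is a function $S$ given by a term of depth $j$ for $(1+S)/2$. In particular, $|S|\le1$.

Monomials of depth $j$ are closed under products. They are also closed under powers whose exponent $a$ is a binary constant or a block of variables, because
$$\Bigl(\prod_yT\Bigr)^a=\prod_{y,i}\bigl([i<a]\,T+1-[i<a]\bigr),$$
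where $i$ has as many bits as $a$. For example, $2^{-B}$ is a scale of size polynomial in $\log B$.

If $U$ is a term of depth $j$, and $\sigma\in\{-1,0,1\}$ is specified by propositional formulas, then $\sigma U$ is a signed term of depth $j$. Indeed, $(1+\sigma U)/2=U\cdot(1+\sigma)/2+(1-U)/2$.

**Lemma 7** *Given a monomial $V(z)$ of depth $j\ge1$, scales $c$ and $\theta$, a propositional formula $\chi(z)$, and $M\ge1$ in binary, one can construct in polynomial time a signed term $S(z,v)$ of depth $j$ and a scale $\lambda$ such that*
$$\sum_vS(z,v)=\lambda\,\chi(z)\,(1-u^2)^M,\qquad\text{where } u=\frac{V(z)-c}{\theta}.$$

**Proof** We have $\theta^2(1-u^2)=U_1+U_2+U_3-U_4-U_5$ for the monomials $U_1=\theta^2$, $U_2=U_3=cV$, $U_4=c^2$ and $U_5=V^2$. We expand the $M$th power by the multinomial theorem.

Let $\ell$ be the bit length of $M$. For an $\ell$-bit block $a$, let $R(a)$ be the product, over all $\ell$-bit blocks $i$, of the following factor: $2^{-\ell}$ if $1\le i\le\min(a,M)$, $i\,2^{-\ell}$ if $a<i\le M$, and 1 otherwise. This is a monomial of depth 1, and
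$$R(a)=2^{-\ell M}\,M!/a!\qquad\text{for }a\le M.$$
Consequently, when $a_1+\dots+a_5=M$,
$$\prod_{i=1}^5R(a_i)=R(0)^4R(M)\,\frac{M!}{a_1!\cdots a_5!}.$$
Let $v=(a_1,\dots,a_5)$. Put $\sigma=(-1)^{a_4+a_5}$ if $\chi(z)$ holds and $a_1+\dots+a_5=M$, and $\sigma=0$ otherwise. The claim holds for
$$S=\sigma\prod_{i=1}^5R(a_i)\,U_i^{a_i},\qquad\lambda=\theta^{2M}R(0)^4R(M).\qquad ■$$

The sum over $v$ in Lemma 7 is not itself a term. The next lemma recovers it from the first-order part of a product, and the same product counts over the next block of variables. This is why one nesting per counting level suffices.

**Lemma 8** *Fix $1\le j\le k$. Given an instance of $\mathrm C_{k+1}\mathrm{SAT}$ and $B\ge1$ in binary, one can construct in polynomial time a signed term $S(x,v)$ of depth $j$ and a scale $\lambda$ such that, for all $x=(y_{j+1},\dots,y_{k+1})$,*
$$\Bigl|\lambda^{-1}\sum_vS(x,v)-\varphi_j(x)\Bigr|\le2^{-B}.$$

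**Proof** Write $y=y_j$, $m=m_j$, $N=2^m$ and $f=f_j(x)$. Put
$$M=16N^2(B+m),\qquad B'=B+m+M,\qquad\varepsilon=2^{-B'}.$$
Then $M\varepsilon\le2^{-B}/N$ and $\varepsilon\le1/(4N)$. Let $s$ be a new block of $m+1$ bits. We will construct a monomial $V(x,s)$ of depth $j$ and scales $c,\theta$ such that, for $0\le s\le N$, the number $u=(V-c)/\theta$ satisfies
$$|u|\le\varepsilon\ \text{ if }f=s,\qquad\quad\frac1{4N}\le|u|\le1\ \text{ if }f\ne s.\tag{3}$$

This is enough. If $f=s$, then $1-M\varepsilon\le(1-u^2)^M\le1$. If $f\neq s$, then $0\le(1-u^2)^M\le\exp(-B-m)$. So $(1-u^2)^M$ is within $2^{-B}/N$ of $[f=s]$. Apply Lemma 7 with $\chi=[t_j\le s\le N]$, and add $s$ to the summation variables. At most $N$ values of $s$ contribute, so the total error is at most $2^{-B}$.

We establish (3) by induction on $j$. For $j=1$, let $\rho=1+1/(2N)$ and take
$$V=\prod_y\tfrac12\,\rho^{\,\varphi_0(y,x)-[y<s]},\qquad c=\theta=2^{-N}.$$
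Each factor selects one of three constants in $[0,1]$, so $V$ is a monomial of depth 1. Here $u=\rho^{f-s}-1$, which vanishes when $f=s$. Otherwise $|u|\ge1-1/\rho=1/(2N+1)\ge1/(4N)$. Also $|u|\le1$, because $0<\rho^{f-s}\le\exp(1/2)$.

For $j\ge2$, apply the lemma for $j-1$ with $B'$ in place of $B$. This gives a signed term $S'(y,x,v')$ of depth $j-1$ and a scale $\lambda'$. The number $\tilde f=\sum_{y,v'}S'/\lambda'$ satisfies $|\tilde f-f|\le N\varepsilon$. Put
$$L=N2^{|v'|}+N,\qquad\delta=\frac{\varepsilon\lambda'}{L^2},\qquad c=2^{-L},\qquad\theta=2Nc\,\delta\lambda'.$$
Both $\delta$ and $c$ are scales. So is $\theta=c\,\varepsilon\lambda'^2\cdot(2N/L^2)$, because $2N\le L$. Define
$$V=\prod_{y,v'}\frac{1+\delta S'(y,x,v')}2\ \cdot\ \prod_y\frac{1-\delta\lambda'[y<s]}2.$$
Each factor of the first product is the convex combination $\delta\cdot(1+S')/2+(1-\delta)/2$. Each factor of the second has depth 1. As $j-1\ge1$, $V$ is a monomial of depth $j$.

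Now $V/c$ is a product of $L$ numbers $1+\delta\alpha_i$, with $|\alpha_i|\le1$ and $\sum_i\alpha_i=\lambda'(\tilde f-s)$. Since $\delta L\le1$,
$$\bigl|V/c-1-\delta\lambda'(\tilde f-s)\bigr|\le\exp(\delta L)-1-\delta L\le(\delta L)^2=\delta\lambda'\varepsilon.$$
Dividing by $2N\delta\lambda'$ gives
$$\Bigl|u-\frac{f-s}{2N}\Bigr|\le\frac{(N+1)\varepsilon}{2N}\le\varepsilon.$$
This implies (3), because $|f-s|\le N$ and $\varepsilon\le1/(4N)$.

Finally, $M$, $B'$ and $L$ have polynomial bit length. The scales are only written as terms and are never evaluated. Each of the constantly many stages therefore takes polynomial time. ■

**Proof of Theorem 4** Membership: Let $n\ge2$ be the input length, and let $g$ be the number of ground atoms. The number $K=2^{n^2}$ bounds all denominators in the input and the sizes of all multisets.

A subformula whose parse tree has height $a$ takes values that are integer multiples of $(K!)^{-K^a}$. This follows by induction on $a$: the exponent of $K!$ is at most doubled by a convex combination, multiplied by at most $K$ by a noisy-or, and increased by at most one by a mean. The other functions do not increase it. We use Lemma 6 throughout with this $K$ and with $d=gK^n+1$.

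We claim that, for each $j$, there is an oracle $A_j\in\mathcal H_j$ such that the value of a formula of depth $j$, modulo any given prime $p>K$, is computable in $\mathrm{FP}^{A_j}$. For $j\ge1$ we may also assume $\mathrm{PP}\subseteq\mathrm P^{A_j}$, by adding a PP-complete set to $A_j$.

The claim is immediate for $j=0$. Convex combinations need only field operations, so for the inductive step it suffices to treat a combination expression whose arguments $q_i$ have depth $j$.

- *Noisy-or and mean.* Use Lemma 5 and (1). The size of the multiset is a #P function. It is smaller than $p$, so it is invertible unless the multiset is empty.
- *Maximum and minimum.* Two arguments can be compared in $\mathcal H_{j+1}$. For $j\ge1$, this follows from Lemma 6, applied to their difference, and from (1). For $j=0$, they can be computed exactly in polynomial time. Prefix search with two further quantifiers finds the index of an extreme argument, still within $\mathcal H_{j+1}$. We return the residue of that argument.
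- *Threshold.* We need the sign of $\sum_i(q_i-1/2)/K$. For $j\ge1$, use Lemma 6 and (1). For $j=0$, the arguments have a common denominator of polynomial length, namely the product of the denominators of all occurrences of constants in the expression. Their sum and their number can then be found with #P calls.

This proves the claim. For each interpretation $\mu$, now put
$$X_\mu=\bigl([\mu\models Q,E]-\gamma\,[\mu\models E]\bigr)\,\mathbb P(\mu).$$
As $\mathbb P(\mu)$ is a product of $g$ formula values or their complements, $X_\mu$ is an integer multiple of $(K!)^{-d}$, and its residues are computable in $\mathrm{FP}^{A_k}$. Moreover, $\sum_\mu X_\mu=\mathbb P(Q,E)-\gamma\mathbb P(E)$ lies in $[-1,1]$. By Lemma 6 and (1), its sign can be determined in $\mathrm{BPP}^{\mathrm C_{k+1}\mathrm P}$.

Hardness: Take an instance of $\mathrm C_{k+1}\mathrm{SAT}$, and apply Lemma 8 with $j=k$ and $B=m_{k+1}+2$. Then $\tilde f=\lambda^{-1}\sum_{y_{k+1},v}S$ is within $1/4$ of $f_{k+1}$. Let $r$ be the number of variables in $(y_{k+1},v)$, and let $\tau=2^{-r}(t_{k+1}-1/2)\in[0,1]$. The term
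$$G=\frac12\cdot\frac{1+S}2+\frac12\cdot\frac{1-\lambda\tau}2$$
has depth $k$. By (2),
$$\mathbb P(w=1)=\frac14+\frac{\lambda}{2^{r+3}}\Bigl(\tilde f-t_{k+1}+\frac12\Bigr).$$
Since $\lambda>0$ and $f_{k+1}$ is an integer, this exceeds $1/4$ exactly when $f_{k+1}\ge t_{k+1}$. ■

Theorem 4 separates the nesting levels, unless the counting hierarchy collapses. Indeed, if exact inference with noisy-or at level $k$ were in $\mathrm{BPP}^{\mathrm C_k\mathrm P}$, then
$$\mathrm C_{k+2}\mathrm P\subseteq\mathrm{PP}^{\mathrm{BPP}^{\mathrm C_k\mathrm P}}=\mathrm C_{k+1}\mathrm P.$$
Exact inference with $\mathsf{max}$ alone is in $\mathrm P^{\mathrm{PP}}$ at every fixed level. So, barring a collapse, none of those problems is as hard as noisy-or at level one.

The same proof extends the polynomial-space result of Mauá and Cozman (2016).

**Theorem 9** *Under Assumption 1 alone, exact inference is PSPACE-complete for each set of combination functions in Theorem 4.*

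**Proof** Membership: In the preceding proof, residues at depth $j+1$ are obtained from residues at depth $j$ by a procedure that is the same for all $j\ge1$. By enumerating witnesses and random choices, it runs in polynomial space, apart from its recursive calls. Every prime it passes to such a call is either the prime it received or is at most the number $J^4$ of Lemma 6, whose length is bounded by one polynomial in $n$. The recursion has depth at most $n$, so the total space is polynomial. The final sign test is simulated in the same way.

Hardness: Translate a closed quantified Boolean formula as in Theorem 2. Then $\mathbb P(w=1)$ is $1/2$ if the formula is true and 0 otherwise. ■

## 5. Conclusion

We have extended the classification of RBNs by nesting level beyond maximization. For numerical inference, it now covers every choice among maximum, minimum, mean and noisy-or. Mixed languages reach level $\lfloor k/2\rfloor+1$ of the counting hierarchy. The others are Turing equivalent to #P, as formulas of depth 0 already express #SAT. For exact inference, noisy-or alone reaches level $k+1$, and this level suffices for all the functions considered.

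The probabilities in our main reduction are extremely close to the threshold. Theorem 2 shows that this cannot be avoided: a gap of $2^{-\mathrm{poly}(n)}$ would collapse the counting hierarchy to $\mathrm P^{\mathrm{PP}}$.

Two questions remain open. The bounds in Theorem 4 match under randomized Turing reductions, and we do not know whether the random prime in Lemma 6 can be avoided. We have also not classified exact inference when the mean is used alone or with maximum and minimum. For those languages, Theorem 4 gives only an upper bound.
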